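# Pre-Query Retention by Counting and Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent summarizes a record before learning what it will be asked, and may afterwards read a few words of that record. Singh and Singh bounded the length of the summary needed to answer every Boolean query on every binary record, assuming fixed-length state, unrestricted computation, and a worst-case read limit. We give a shorter, self-contained proof of their word-retrieval theorem. The proof keeps their decision-tree count and stored offsets, and removes the memory cells, the partition argument, and the case analysis of rounding. A weighted form of the count yields their average-error bounds for uniform records without information inequalities. Three nested sets of functions yield their one-read characterization. The count also shows that, for exact answers, their encoder is within one bit of optimal at every positive read budget up to the archive length. The earlier guarantee was two bits, for budgets up to half that length.

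## 1 Introduction

An agent often has to decide what to remember before it knows what it will need. Its writer sees a record and keeps a short state. Its reader later receives a yes-or-no question, consults the state, and inspects a limited part of the original record. The problem is to make the state short while keeping every question answerable.

Singh and Singh [2026], abbreviated SS below, study this problem for a record of $M$ words of $w$ bits and a budget of $R$ reads. Their most general exact result is SS Theorem 5, which we take as the main theorem. It gives lower and upper bounds on the retained length. The bounds are at most two bits apart when $1\le R\le M/2$. When $\log_2M\le 2^w-1$, storing all but $R$ words is optimal.

Their proof bounds the set of records sharing one state, constructs a partition of the cube into such sets, and then compares two expressions with nested floors. We work with functions instead of sets of records. A query is determined by one decision tree per state, which gives the converse. A stored mask makes the archive behave like a codeword, which gives the encoder. The nested floor merely names the largest $k$ for which all Boolean functions of $k$ bits fit into that codeword. Their failure to fit at $k+1$ gives the gap.

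The paper makes three contributions.

- We prove the whole word-retrieval theorem in three short steps. The proof is Appendix A and uses no outside result.
- We recover the other theorems of SS, on bit reads, average error under uniform records, and one-read cells.
- For exact answers to all Boolean queries, we locate the optimum within one bit for every $1\le R\le M$. An example shows that the SS encoder can lose this bit.

## 2 Related work

**Pre-query retention.** The model is due to SS. So are all statements below, except Proposition 2 and one constant in Corollary 3. Our encoder is their offset encoder, arranged so that one reader also handles their raw cache. Their point-query argument for affine writers is reused. We know of no other proof of their main theorem. Wang [2026] considers a related problem with logarithmic loss in which all stored information is charged.

**Systematic storage and help bits.** Gál and Miltersen [2003] analyze an index kept next to unmodified data. Freely visible information about the input appears as help bits in Nisan et al. [1999] and as published bits in Pătraşcu and Viola [2010].

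**Decision-tree capacity.** Yıldız [2012, 2015] treats the sets shattered by binary and multiway stumps and the use of early reads as selectors. Leboeuf et al. [2022] bound the capacity of more general trees. Comparing the number of programs with the number of truth tables is the classical method of Shannon [1949]. Our weighted count is the usual binomial estimate for the volume of a Hamming ball.

**Codes and masks.** The list of all Boolean functions of a string, taken up to complement, is the folded long code of Bellare et al. [1998]. Adding a codeword to fix selected coordinates goes back to coding for defective memories [Kuznetsov and Tsybakov 1974]. Regular partitions of the cube in circuit synthesis use the same offsets to make variables imitate functions [Lozhkin 2004].

### 2.1 Contribution to the proofs

The arguments of SS are already elementary. Table 1 records the steps that we remove.

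| Result | Steps in SS | Replacement |
|---|---|---|
| Exact converse | Extend labelings of a cell, bound its size, and count cells | Count whole queries |
| Encoders | Treat cache and feature code separately, and verify a partition of the cube | One reader, justified by $y=a+\Phi(z)$ |
| Two-bit gap | Auxiliary logarithmic parameters and a two-case rounding estimate | One inequality from the maximality of $k$ |
| Randomized converse | Mutual information, conditioning, subadditivity, and concavity of entropy | The binomial theorem and convexity |
| One-read structure | Closure of dual forms, singleton indicators, and a count of affine functions | Equalities in one chain $\mathcal D\subseteq\mathcal A\subseteq\mathcal F$ |

*Table 1. Steps in the original proofs and their replacements.*

## 3 Model and resource conventions

A record $x\in\{0,1\}^N$ consists of $M\ge1$ disjoint words of $w\ge1$ bits. Thus $N=Mw$, and a word takes $Q=2^w$ values. A writer computes a state $W(x)\in\{0,1\}^B$ without knowing the query $q:\{0,1\}^N\to\{0,1\}$. A reader receives $W(x)$ and $q$, adaptively reads at most $R$ words of $x$, and outputs $q(x)$. Computation and access to the state are free.

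Let $B^{(w)}_{\rm all}(M,R)$ be the least $B$ that works for all records and queries. For bit reads we set $w=1$ and $n=M$, and write $B_{\rm all}(n,R)$. A writer is *affine* if $W(x)=Ax+b$ over $\mathbb F_2$. Logarithms have base two, and bit strings are added modulo two.

## 4 Universal queries with word retrieval

For $0\le R\le M$, put
$$C=Q^R+\frac{Q^R-1}{Q-1}\log M.$$
For $R\ge1$, also put
$$s=w(M-R+1),\qquad k=\big\lfloor\log\big(1+\lfloor\log(s+1)\rfloor\big)\big\rfloor,\qquad U=s-\max\{w,k\}.$$
Here $s=N-w(R-1)$ counts the bits that follow the first $R-1$ words.

**Theorem 1 (Word-retrieval bounds; SS Theorem 5).** *For $1\le R\le M$,*
$$\max\{0,\,N-\lfloor\log\lfloor C\rfloor\rfloor\}\ \le\ B^{(w)}_{\rm all}(M,R)\ \le\ U. \tag{1}$$
*If $\log M\le Q-1$, then $B^{(w)}_{\rm all}(M,R)=N-wR$ for all $0\le R\le M$. If $1\le R\le M/2$, the two bounds in (1) differ by at most two, whatever the word width.*

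The converse says that $2^B$ trees of $C$ bits each must describe an arbitrary truth table of $2^N$ bits. For the upper bound, the writer adds a codeword to the last $s$ bits so as to cancel a short prefix $z$, and stores what remains. The reader spends $R-1$ reads on the first words and one read on the required function of $z$. Appendix A contains the complete proof.

The count is slightly better than $C$, because a reader never needs the same word twice. This observation removes the restriction $R\le M/2$ and saves a bit.

**Proposition 2 (One-bit accuracy).** *For all $w\ge1$ and $1\le R\le M$,*
$$B^{(w)}_{\rm all}(M,R)\in\{U-1,U\}.$$
*Each alternative occurs for some parameters.*

At $w=1$, Equation (1) is the pair of bounds in SS Theorem 3. The rest of that theorem is contained in the next statement, where SS have $+3$ in place of $+2$.

**Corollary 3 (Bit retrieval).** *For $n\ge2$ and $1\le R\le n/2$,*
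$$n-R-\log\log n-1\le B_{\rm all}(n,R)\le n-R-\log\log n+2.$$
*Moreover, $B_{\rm all}(n,0)=n$ and $B_{\rm all}(n,n)=0$. Among affine writers, the optimum is $n-R$ for all $0\le R\le n$.*

Appendix B proves both statements.

## 5 Average-error guarantees

Now let the writer and reader use shared or private random tapes, independent of the record and query. Every execution must respect the read limit. Let $B^{(w)}_\epsilon(M,R)$ be the least state length for which each fixed query has error probability at most $\epsilon$, over the tapes and a uniform record. An abstention counts as an error. Write $h(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$, with $h(0)=0$.

**Theorem 4 (Average error; SS Theorem 4 and Proposition 6).** *For $0\le R\le M$ and $0\le\epsilon<1/2$,*
$$B^{(w)}_\epsilon(M,R)\ge\max\big\{0,\lceil N-\log C+\log(1-h(\epsilon))\rceil\big\}. \tag{2}$$
*For $R\ge1$, we have $B^{(w)}_\epsilon(M,R)\le U$, and $B^{(w)}_\epsilon(M,R)=N-wR$ whenever*
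$$1+(1-Q^{-R})\frac{\log M}{Q-1}<2(1-h(\epsilon)). \tag{3}$$
*Condition (3) holds if $h(\epsilon)<1/2$ and $\log M\le(Q-1)(1-2h(\epsilon))$. For fixed $\epsilon$, uniformly over $1\le R\le n/2$,*
$$B^{(1)}_\epsilon(n,R)=n-R-\log\log n+O_\epsilon(1).$$

An exact scheme must produce every truth table. An approximate scheme must come close to every truth table. Appendix C therefore repeats the count with a weight that decays with Hamming distance. The case $\epsilon=0$ extends Theorem 1 to zero-error randomized schemes.

## 6 One-read cells and exact retention

Take $w=R=1$. A *cell* is a nonempty set $S$ of records sharing a state. A query is *answerable* on $S$ if one bit read decides it there. Equivalently, it agrees on $S$ with a constant, a coordinate, or a complemented coordinate. Call $S$ *XOR-feasible* if every $x_i+x_j$ is answerable on it.

**Theorem 5 (One-read structure; SS Theorem 1).** *Let a nonempty $S\subseteq\{0,1\}^n$ have affine hull $x^0+V$, with $d=\dim V$.*

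1. *The set $S$ is XOR-feasible exactly when every nonzero linear form on $V$ is the restriction of a coordinate. In that case $d\le\lfloor\log(n+1)\rfloor$, and $x^0+V$ is XOR-feasible too.*
2. *These four conditions are equivalent: (a) every Boolean function of two coordinates is answerable; (b) all pairwise XORs and ANDs are answerable; (c) every Boolean function is answerable; (d) $S$ is XOR-feasible and affinely independent.*

Let $B_\oplus$ and $B_{\rm pair}$ denote the optima for pairwise XORs and for all functions of two coordinates.

**Corollary 6 (One-read optima; SS Theorem 2).** *For $n\ge2$ and $r=\lfloor\log(n+1)\rfloor$,*
$$B_\oplus(n,1)=n-r,\qquad B_{\rm pair}(n,1)=B_{\rm all}(n,1)=n-\lfloor\log(1+r)\rfloor.$$
*These minima allow nonlinear writers. Among affine writers, the optimum for all functions of two coordinates is $n-1$.*

Appendix D proves both results. Neither is needed for Theorem 1.

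## 7 Limitations

Our proof shares the tree count and the offset encoding with SS. The simplification lies in how they are applied and compared. The retention bounds concern the full binary cube, an unchanged archive, and unrestricted computation. Proposition 2 does not decide between $U-1$ and $U$ in general. We do not revisit the experiments of SS.

## 8 Conclusion

The word-retrieval theorem follows from a count of truth tables, a masking identity, and the maximality of one integer. The same count handles average error and places the exact optimum within one bit. Cells are needed only for the finer one-read results.

## A Proof of the word-retrieval bounds

**Counting.** Let $T(M,R)$ be the number of Boolean functions of $M$ words computable with at most $R$ reads and no state. Then $T(M,0)=2$. For $R\ge1$, such a function is specified by a first address and, for each response, a function of the other words computable with $R-1$ reads. Hence $T(M,R)\le M\,T(M-1,R-1)^Q$.

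Fix a correct scheme. Every query has the form $q(x)=f_{W(x)}(x)$ for a list of $2^B$ such functions, one for each state. There are $2^{2^N}$ queries, so $2^{2^N}\le T(M,R)^{2^B}$. Taking logarithms and unrolling the recurrence gives
$$2^{N-B}\ \le\ \log T(M,R)\ \le\ Q^R+\sum_{j=0}^{R-1}Q^j\log(M-j)\ \le\ C. \tag{4}$$
Since $N-B$ is an integer and $\lfloor\log C\rfloor=\lfloor\log\lfloor C\rfloor\rfloor$, this is the lower bound in (1).

**Masking.** Suppose that $\Phi:\{0,1\}^j\to\{0,1\}^s$ has two properties:

- (i) $\Phi(z)$ begins with $z$.
- (ii) Each Boolean function of $z$ is a function of a single word of $\Phi(z)$.

Then $s-j$ retained bits suffice. Write $x=(u,y)$, where $u$ is the first $R-1$ words, and let $z$ be the first $j$ bits of $y$. The writer stores $a=y+\Phi(z)$, omitting its first $j$ bits, which are zero. After reading $u$, the reader knows the function
$$g(\zeta)=q\big(u,\,a+\Phi(\zeta)\big),$$
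and the answer is $g(z)$. By (ii), it needs one word of $\Phi(z)=y+a$, which costs one read of $y$.

For $j=w$, take $\Phi(z)=(z,0,\dots,0)$. For $j=k$, note that the definition of $k$ makes it the largest integer with $2^k\le1+\log(s+1)$. Thus
$$2^{2^k}\le 2s+2<2^{2^{k+1}}. \tag{5}$$
By the left inequality, the nonconstant Boolean functions of $k$ bits form at most $s$ complementary pairs. Let $\Phi$ list one function from each pair, starting with $z_1,\dots,z_k$, and pad with zeros. Both maps satisfy (i) and (ii), which proves the upper bound in (1).

**Comparison.** If $\log M\le Q-1$, then $C<2Q^R$, so (4) forces $B\ge N-wR$. Storing all but $R$ words attains this length, including at $R=0$.

Finally, put $t=2^{\max\{w,k\}}$, so that $t\ge Q$ and $2^{N-U}=tQ^{R-1}$. If $1\le R\le M/2$, then $M\le2s$, and the right inequality in (5) gives $\log M<2t$. Therefore
$$C\le Q^{R-1}(Q+2\log M)<5tQ^{R-1}<2^{N-U+3}.$$
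Hence $N-\lfloor\log C\rfloor\ge U-2$, which completes the proof of Theorem 1. ∎

## B Proofs of the one-bit bound and the bit-read bounds

**Proof of Proposition 2.** Keep $t$ as above and put $m=M-R+1$. Since $m\le s$, Equation (5) gives $\log(m+1)<2t-1$. The weights $(1-1/Q)Q^{-i}$, for $i\ge0$, form a probability distribution of mean $1/(Q-1)\le1$. Reverse the sum in (4), extend it to infinity, and use concavity of the logarithm:
$$\frac{2^{N-B}}{Q^{R-1}}\le Q+\sum_{i\ge0}Q^{-i}\log(m+i)\le Q+\frac{Q\log(m+1)}{Q-1}<Q+\frac{Q(2t-1)}{Q-1}.$$
The last expression equals $4t-(Q-2)(2t-Q)/(Q-1)$, which is at most $4t$. Thus $2^{N-B}<2^{N-U+2}$, and $B\ge U-1$.

The optimum is $U$ whenever $\log M\le Q-1$, because $U\le N-wR$. For the other alternative, take $w=3$, $M=1026$, and $R=1$. Then $k=3$ and $U=N-3$. We apply masking with $j=4$, using a multiway stump in the spirit of Yıldız [2012].

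The first two words of $\Phi(z)$ hold $z$ followed by two zeros. Name six of the sixteen values of $z$ by the symbols $2,\dots,7$. For each of the $2^{10}$ Boolean functions $f$ on the other ten values, add one word. This word holds the name of $z$ if it has one, and $f(z)\in\{0,1\}$ otherwise. Any Boolean function $g$ is determined by the word indexed by its restriction to those ten values. So $N-4=U-1$ bits suffice. ∎

**Proof of Corollary 3.** For $w=1$ and $n\ge2$, we have $C\le2^{R+1}\log n$, and (4) gives the lower bound. If $R\le n/2$, then $n\le2s<2^{2^{k+1}}$. Hence $k>\log\log n-1$, and $U\le n-R+1-k$ gives the upper bound. At $R=0$, Equation (4) forces $B\ge n$, and storing the record attains this. At $R=n$, the reader can read everything.

For an affine writer, run the reader on the record $0$ with the query "is $x=0$?". Any $x$ that satisfies $Ax=0$ and vanishes at the probed coordinates produces the same run, so it must be $0$. These at most $B+R$ linear equations therefore have rank $n$. Storing $n-R$ coordinates gives equality. ∎

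## C Proof of the average-error converse

Let $L=2^N$, replace abstentions by zero, and first assume $\epsilon>0$. Fix all random tapes, and let $\widehat q(x)$ be the output on query $q$ and record $x$. By the count in Appendix A, the functions $\widehat q$ range over a set of size at most $2^{2^BC}$.

Put $p(\delta)=\epsilon^\delta(1-\epsilon)^{L-\delta}$, and let $\Delta$ be Hamming distance between truth tables. For each fixed $f$, the binomial theorem gives $\sum_qp(\Delta(q,f))=1$. Summing over the possible values $f$ of $\widehat q$ yields
$$\sum_q p\big(\Delta(q,\widehat q)\big)\le2^{2^BC}.$$
Now average over the tapes. Each query has $\mathbb E\,\Delta(q,\widehat q)\le\epsilon L$. Since $p$ is convex and decreasing, each of the $2^L$ terms has expectation at least $p(\epsilon L)=2^{-Lh(\epsilon)}$. Therefore
$$2^N(1-h(\epsilon))\le2^BC. \tag{6}$$
A zero-error scheme satisfies (6) for every $\epsilon\in(0,1/2)$, and hence at $\epsilon=0$ by continuity. This proves (2). The upper bound $U$ comes from Theorem 1.

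Condition (3) says $C<2Q^R(1-h(\epsilon))$. With (6), it forces $B\ge N-wR$, which storing all but $R$ words attains. Under the stated sufficient condition, the left side of (3) is at most
$$1+(1-Q^{-R})(1-2h(\epsilon))<2(1-h(\epsilon)).$$
The asymptotic formula follows from (6), the estimate $C\le2^{R+1}\log n$, and the upper bound in Corollary 3. ∎

## D Proofs for one-read retrieval

**Proof of Theorem 5.** Let
$$\mathcal D\subseteq\mathcal A\subseteq\mathcal F$$
be the answerable functions, the affine functions, and all Boolean functions on $S$. An affine function on $S$ extends uniquely to $x^0+V$, so it corresponds to a value at $x^0$ and a linear form on $V$. Thus $\dim\mathcal A=d+1$, whereas $\dim\mathcal F=|S|$.

The set $\mathcal D=\{0,1,x_i,1+x_i:1\le i\le n\}$ spans $\mathcal A$. It is closed under addition exactly when $S$ is XOR-feasible. So XOR-feasibility means $\mathcal D=\mathcal A$. Modulo constants, this says that zero and the coordinates give every linear form on $V$. That condition depends only on $V$ and implies $2^d\le n+1$, proving part 1.

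Condition (c) says $\mathcal D=\mathcal F$, and (d) says $\mathcal D=\mathcal A=\mathcal F$, so they are equivalent. Clearly (c) implies (a), and (a) implies (b). Under (b), the space $\mathcal D=\mathcal A$ contains the product of each $x_i$ with each of its generators $1,x_1,\dots,x_n$. It is therefore closed under multiplication by coordinates and contains every polynomial. Every Boolean function is a polynomial over $\mathbb F_2$, so (c) holds. ∎

**Proof of Corollary 6.** By part 1, an XOR-feasible cell has at most $2^r$ records, so $B_\oplus\ge n-r$. For equality, use masking with $\Phi$ listing the $2^r-1$ nonzero linear forms on $\mathbb F_2^r$, coordinates first, padded with zeros. For an XOR query, the function $g$ is affine, so one bit of $\Phi(z)$ determines it.

By part 2, a writer supports all functions of two coordinates exactly when it supports all queries. Hence $B_{\rm pair}=B_{\rm all}$, and the affine optimum is $n-1$ by Corollary 3. Finally, $T(n,1)=2n+2$ and $s=n$. The first inequality in (4) gives $2^{2^{n-B}}\le2n+2$, so $n-B\le k$ by (5). Theorem 1 attains $B=n-k=n-\lfloor\log(1+r)\rfloor$. ∎
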